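# Lower Bounds for Robustness Functions of Submodular Systems: A Dichotomy for Analytic Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robustness function of a monotone submodular system gives, for each budget, the largest increase in the minimum weight of a base that the budget can buy. Nagano computed it in strongly polynomial time for linear costs. We determine how far this extends when raising the weight of an element $v$ by $t$ costs $c(v)\psi(t)$, where $\psi$ is increasing, convex and analytic for $t>0$.

If $\psi$ is linear or exponential, polynomially many evaluations of the submodular function determine the whole robustness function. For every other such $\psi$, including $t^q$ for all $q>1$, a deterministic algorithm that determines it exactly must evaluate all $2^n-1$ nonempty sets in the worst case, even with $c=\mathbf 1$. Randomization saves at most a constant factor. For linear costs and $\ell$ distinct weights, $2\le\ell\le n/2$, we prove a deterministic lower bound of $\Omega(\ell n\log n)$ evaluations.

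For matroids we classify the costs for which the optimal weights have polynomially many level sets. All other costs give $2^{\Omega(\sqrt n)}$ level sets for spanning trees of a multigraph with $n$ edges. For a fixed polynomial $\psi$, no matroid gives more than $2^{O(\sqrt{n\log n})}$.

## 1 Introduction

Frederickson and Solis-Oba [9] measured the robustness of a minimum spanning tree by how much its weight can be raised with a given budget, and extended their algorithm to matroids [8]. Baïou and Barahona [3] allowed convex piecewise linear costs for spanning trees.

Nagano [16] treated arbitrary monotone submodular systems with linear costs, as an application of parametric submodular function minimization (SFM). With $n$ elements and $\ell$ distinct weights, his algorithm Lift traces the robustness function in at most $n\ell$ iterations. Each takes $O(n^5\mathrm{EO}+n^6)$ time, where EO is the time of one evaluation. Lift exploits the fact that optimal weights never have to decrease as the budget grows. This monotonicity holds for all separable convex costs, so one might expect a similar algorithm for, say, a Euclidean budget.

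We show that no such algorithm exists. Among increasing analytic convex cost functions $\psi$, polynomially many evaluations determine the robustness function exactly when $\psi''/\psi'$ is constant. For every other $\psi$, a deterministic algorithm can be forced to read the entire submodular function (Theorem 8).

In the tractable case, $\ell$ lexicographically optimal bases suffice, which removes a factor $n$ from the number of evaluations in [16]. For linear costs the factor $\ell$ is necessary: the problem contains $\ell-1$ independent SFM instances on $n-\ell+1$ elements (Theorem 5). This multiplies the deterministic $\Omega(n\log n)$ bound of Chakrabarty, Graur, Jiang and Sidford [5] by $\ell$, for $2\le\ell\le n/2$. We know of no earlier oracle lower bound for robustness functions. Our bounds concern the exact function over all budgets, rather than a single value or an approximation.

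For matroids we count the level sets of the optimal weights. With arbitrary coefficients $c$, the boundary between polynomial and superpolynomial is the same as above. With $c=\mathbf 1$, it moves to the equation $\psi'''=\gamma\psi''$. Thus among the powers $t^q$ with $q\ge1$, exactly $q=1$ and $q=2$ give a polynomial count. The hard instances are spanning tree problems. For polynomial $\psi$ they are optimal up to a factor $O(\sqrt{\log n})$ in the exponent.

The closest earlier examples concern minimum cuts. Carstensen [4] gave a one-parameter family with exponentially many breakpoints. Allman, Lo and McCormick [1] showed that two monotone parameters can make every cut optimal. Lemmas 10 and 7 are versions of these two examples. Those authors could choose the dependence on the parameters freely, whereas here $\psi$ dictates it, and our task is to decide which $\psi$ leave enough freedom. Exponentially long solution paths are also known for the Lasso [15].

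Section 2 relates robustness to a two-parameter family of SFM problems. Section 3 treats general submodular systems, and Section 4 treats matroids.

## 2 Preliminaries

**Submodular systems.** Let $|V|=n$, and let $f:2^V\to\mathbb R$ be monotone and submodular with $f(\varnothing)=0$. The *marginal* of $v$ at $X\not\ni v$ is $f(X+v)-f(X)$. We identify a vector $y$ with the set function $y(X)=\sum_{v\in X}y(v)$. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise. The minimal minimizer of $f-y$ is nondecreasing in $y$ [18].

Let $\mathbf B(f)$ be the base polytope, and put $\varphi(u)=\min_{x\in\mathbf B(f)}\langle u,x\rangle$. For $T>\max_v u(v)$, the greedy algorithm [7] gives
$$\varphi(u)=Tf(V)-\int_{-\infty}^Tf(\{v:u(v)<\theta\})\,d\theta. \tag{1}$$

**Costs and robustness.** A *cost function* is a continuous convex function $\psi:[0,\infty)\to\mathbb R$ with $\psi(0)=0$ that is real analytic with $\psi'>0$ on $(0,\infty)$. A nonlinear cost function is strictly convex. We set $\psi'(t)=0$ for $t\le0$.

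We call $\psi$ *tame* if $\psi''/\psi'$ is constant on $(0,\infty)$. Equivalently, $\psi$ is a positive multiple of $t$ or of $e^{\gamma t}-1$ with $\gamma>0$.

An instance consists of $f$, a positive vector $c$, and a weight vector $w$ with distinct values $w_1<\dots<w_\ell$. Put $w_{\ell+1}=\infty$ and $C(p)=\sum_vc(v)\psi(p(v))$. For $\beta\ge0$ and $\lambda>0$, the *robustness function* and its conjugate are
$$\begin{aligned}
F(\beta)&=\max\{\varphi(w+p)-\varphi(w):p\ge\mathbf 0,\ C(p)\le\beta\},\\
G(\lambda)&=\sup\{\varphi(w+p)-\varphi(w)-\lambda C(p):p\ge\mathbf 0\}.
\end{aligned}$$
We have $G(\lambda)=\sup_\beta(F(\beta)-\lambda\beta)$. Since $F$ is concave and nondecreasing, also $F(\beta)=\inf_{\lambda>0}(G(\lambda)+\lambda\beta)$ for $\beta>0$. So $F$ and $G$ determine each other.

An algorithm knows $\psi,w,c$ and has an evaluation oracle for $f$. It *determines* $F$ if its output specifies $F(\beta)$ for all $\beta$ without further use of the oracle. We count evaluations only.

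**Critical sets.** Define
$$y_{\lambda,\theta}(v)=\lambda c(v)\psi'(\theta-w(v)),\qquad L_\theta=\{v:w(v)<\theta\}.$$
Let $X(\lambda,\theta)$ be the minimal minimizer of $f-y_{\lambda,\theta}$. Sets of this form are called *critical*. They are nondecreasing in both parameters, and $X(\lambda,\theta)\subseteq L_\theta$ because $f$ is monotone. Put
$$\Delta(\lambda,\theta)=(f-y_{\lambda,\theta})(L_\theta)-\min_X(f-y_{\lambda,\theta})(X)\ \ge0.$$
Call $\lambda$ *regular* if $X(\lambda,\theta)=V$ for some $\theta$. The regular values form an open half-line. The following lemma is the standard decomposition of a separable convex problem into level sets; see [2, 14].

**Lemma 1** *We have $G(\lambda)=\int_{\mathbb R}\Delta(\lambda,\theta)\,d\theta$. For regular $\lambda$, the supremum defining $G(\lambda)$ is attained at $p_\lambda=u_\lambda-w$, where $u_\lambda(v)=\inf\{\theta:v\in X(\lambda,\theta)\}$.*

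PROOF: For $p\ge\mathbf 0$, let $Z_\theta=\{v:w(v)+p(v)<\theta\}$. Then $\lambda C(p)=\int y_{\lambda,\theta}(L_\theta\setminus Z_\theta)\,d\theta$. By (1), the objective value of $p$ is
$$\int\big((f-y_{\lambda,\theta})(L_\theta)-(f-y_{\lambda,\theta})(Z_\theta)\big)\,d\theta\le\int\Delta(\lambda,\theta)\,d\theta.$$
For $T>w_\ell$, take $w+p=\min(u_\lambda,T)$. Then $Z_\theta=X(\lambda,\theta)$ for all but finitely many $\theta<T$, and $Z_\theta=L_\theta=V$ for $\theta>T$. The value is therefore $\int_{-\infty}^T\Delta\,d\theta$. Let $T\to\infty$. For regular $\lambda$, the truncation has no effect once $T$ is large. □

For nonlinear $\psi$, strict convexity makes $p_\lambda$ the unique maximizer. It is optimal for the budget $C(p_\lambda)$, it is nonincreasing in $\lambda$, and the level sets of $w+p_\lambda$ are critical. We call $\lambda\mapsto p_\lambda$ the *optimal plan*. A *breakpoint* is a regular $\lambda$ at which the plan is not analytic.

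**Counting breakpoints.** Let $\psi$ be nonlinear. Suppose that $\lambda^*$ is regular, $\theta^*>w_\ell$, and $f-y_{\lambda^*,\theta^*}$ has exactly two minimizers $X\subset X'$. We then call $(K,m)=(X'\setminus X,\ f(X')-f(X))$ a *block*.

**Lemma 2** *If there are $M$ distinct blocks whose sets $K$ share an element, the optimal plan has at least $M-1$ breakpoints.*

PROOF: Near $(\lambda^*,\theta^*)$, only $X$ and $X'$ can be minimizers, and $y_{\lambda,\theta}(K)$ is strictly increasing in $\theta$. So for $\lambda$ near $\lambda^*$, the set $X(\lambda,\theta)$ jumps from $X$ to $X'$ where $y_{\lambda,\theta}(K)=m$. Hence, on an open interval of $\lambda$, the set $K$ is a maximal set of equal coordinates of $u_\lambda$, the vector $p_\lambda$ is positive on $K$, and
$$\lambda\sum_{v\in K}c(v)\psi'(p_\lambda(v))=m. \tag{2}$$

We may assume that there are finitely many breakpoints. For each block, pick a point of its interval that is not a breakpoint. Suppose no breakpoint separates the points of two blocks. By the identity theorem, equalities between coordinates extend from each interval to the other, so the two sets $K$ coincide. By monotonicity, $p_\lambda$ is positive on $K$ between the two points. Thus (2) extends as well, and the blocks are equal. □

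**Lemma 3** *For $s\in[0,1]$, let $h_s^\delta$ be functions on a finite set, continuous in $s$ and converging uniformly to $h_s$ as $\delta\to0$. Let $X\neq X'$. Suppose all minimizers of every $h_s$ lie in $\{X,X'\}$, with $X$ unique for $s=0$ and $X'$ unique for $s=1$. For small $\delta$ the same holds for $h_s^\delta$, and both are minimizers for some $s$.*

PROOF: By compactness, all other values exceed the minimum by a margin independent of $s$. The last assertion follows from the intermediate value theorem. □

## 3 Submodular systems

### 3.1 Tame costs

We use Fujishige's theorem [10]. If $x$ is the lexicographically optimal base of $f$ with respect to a positive vector $\tilde c$, then $\{v:x(v)<\mu\tilde c(v)\}$ is the minimal minimizer of $f-\mu\tilde c$. The minimum value is $\sum_v\min\{0,x(v)-\mu\tilde c(v)\}$.

**Proposition 4** *If $\psi$ is tame, there are at most $n\ell+1$ critical sets. Moreover, $F$ is determined by $\ell$ lexicographically optimal bases, and hence by $O(\ell n^5)$ evaluations.*

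PROOF: Write $\psi'(t)=Ae^{\gamma t}$ and $\tilde c(v)=c(v)e^{-\gamma w(v)}$. For $\theta\in(w_i,w_{i+1}]$, the set $L_\theta$ is a fixed set $L^i$. On it, $y_{\lambda,\theta}=\lambda Ae^{\gamma\theta}\tilde c$. So the critical sets of this interval form a chain.

Let $x_i$ be the lexicographically optimal base, with respect to $\tilde c$, of the restriction of $f$ to $L^i$. Then
$$\Delta(\lambda,\theta)=\sum_{v\in L^i}\max\{0,\ x_i(v)-y_{\lambda,\theta}(v)\}$$
on the interval, and Lemma 1 gives $G$. Each $x_i$ takes $O(n^5)$ evaluations [16, §4.1]. □

Let $q(m)$ be the deterministic worst-case number of evaluations needed to find a minimizer of a submodular function on $m$ elements. It is known that $q(m)=\Omega(m\log m)$ [5].

**Theorem 5** *Let $\psi(t)=t$, $2\le\ell\le n$ and $m=n-\ell+1$. A deterministic algorithm that determines $F$ for $n$ elements and $\ell$ distinct weights needs at least $(\ell-1)(q(m)-2m-2)$ evaluations in the worst case. For $\ell\le n/2$, this is $\Omega(\ell n\log n)$.*

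PROOF: Let $U=\{1,\dots,m\}$. Call a submodular function $g$ on $U$ *normalized* if $g(\varnothing)=0$ and all its marginals lie in $[-\frac12,\frac12]$. The values at $\varnothing$, $U$, the singletons and their complements suffice to normalize any $g$ by shifting and scaling. So minimizing normalized functions needs at least $q'=q(m)-2m-2$ evaluations.

Let $k=\ell-1$, and let $g_1,\dots,g_k$ be normalized. Put $V=U\cup\{s_1,\dots,s_k\}$ and $R=km$. Set
$$w(u)=0,\quad c(u)=1+2^{-u}\quad(u\in U),\qquad w(s_j)=j,\quad c(s_j)=8^{k+1}R.$$
The function $H_j=8^{-j}(c+g_j)$ on $2^U$ has marginals in $8^{-j}[\frac12,2]$. So $H_j-H_{j+1}$ is monotone and nonnegative. For $X\subseteq U$ and $I\subseteq\{s_1,\dots,s_{k-1}\}$, define
$$f(X\cup I)=H_{j(I)}(X)+m|I|,\qquad j(I)=\min\{j:s_j\notin I\}.$$
On sets containing $s_k$, let $f=R$. Since $H_1(U)\le m/4$, the function $f$ is monotone.

To check submodularity, note that
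$$H_{j(I)}(X)=H_k(X)+\sum_{j<k}(H_j-H_{j+1})(X)\cdot[\{s_1,\dots,s_j\}\not\subseteq I]$$
is submodular in $I$ for fixed $X$. It is also submodular in $X$ for fixed $I$, and the marginals of elements of $U$ do not increase with $I$. Adjoining $s_k$ preserves submodularity because $f$ is monotone.

For $\lambda\ge8^{-k}$, every minimizer of $f-y_{\lambda,\theta}$ contains each $s_j\in L_\theta$. Thus $\Delta=0$ for $\theta>k$, and Lemma 1 gives
$$G(\lambda)=\sum_{i=1}^k\Big((H_i-\lambda c)(U)-\min_{X\subseteq U}(H_i-\lambda c)(X)\Big).$$
For $\lambda$ slightly above $8^{-j}$, the $i$th minimum is attained at $\varnothing$ if $i<j$ and at $U$ if $i>j$. For $i=j$ it is attained at the maximal minimizer $X_j$ of $g_j$. So the right derivative of $G$ at $8^{-j}$ is $c(X_j)-jc(U)$. The subset sums of $c$ on $U$ are distinct, and therefore $F$ reveals every $X_j$.

An evaluation of $f$ involves at most one value of one $g_j$. Answer these with $k$ independent optimal adversaries. After fewer than $kq'$ evaluations, some $g_j$ has been evaluated fewer than $q'$ times. The functions consistent with its answers have no common minimizer, so $F$ is not determined. □

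### 3.2 A two-parameter family

Now suppose that $\psi$ is not tame. Let $\pi(t)=(\psi'(t),\psi''(t))$, the gradient of $(\lambda,\theta)\mapsto\lambda\psi'(\theta+t)$ at $(1,0)$. Its direction varies with $t$, and any amount of variation is enough for our construction.

**Lemma 6** *There are $0<t_1<\dots<t_n$ and $\tau_1,\dots,\tau_n\in\mathbb R^2$ such that the numbers $a_{ji}=\langle\tau_j,\pi(t_i)\rangle$ satisfy:*

(6.a) *$a_{ji}<0$ for $i<j$;*

(6.b) *$\frac12a_{jj}>\sum_{i<j}(|a_{ji}|+|a_{ij}|)$ for all $j$;*

(6.c) *$|a_{j1}|>\sum_{1<i<j}|a_{i1}|$ for $j\ge2$.*

PROOF: Let $\kappa=\psi''/\psi'$, and choose $t_0>0$ with $\kappa'(t_0)\ne0$. For one choice of sign in $\nu=\pm(-\kappa(t_0),1)$, the function
$$b(t)=\langle\nu,\pi(t)\rangle=\pm\psi'(t)(\kappa(t)-\kappa(t_0))$$
has $b(t_0)=0$ and $b'(t_0)>0$. Put $B=8n$. For small $\varepsilon>0$, there are $t_0<t_1<\dots<t_n$ with $b(t_i)=\varepsilon B^i$ and $1\le\psi'(t_i)/\psi'(t_0)\le2$. Define
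$$\tau_j'=\nu-\big(2\varepsilon B^{j-1}/\psi'(t_0),\ 0\big).$$
For $i<j$, we have $\langle\tau_j',\pi(t_i)\rangle\in\varepsilon B^{j-1}[-4,-1]$. Also
$$\tfrac12\langle\tau_j',\pi(t_j)\rangle\ge(4n-2)\varepsilon B^{j-1}>\sum_{i<j}|\langle\tau_j',\pi(t_i)\rangle|.$$
For $j=1,\dots,n$ in turn, let $\tau_j$ be a sufficiently large positive multiple of $\tau_j'$. The numbers $a_{ij}$ and $a_{i1}$ with $i<j$ are already fixed at that point, so all three conditions can be met. □

On $V=\{1,\dots,n\}$, define
$$g(X)=\sum_{j\in X}\tfrac12a_{jj}+\sum_{i,j\in X,\ i<j}a_{ji},\qquad g_z(X)=g(X)-\sum_{i\in X}\langle z,\pi(t_i)\rangle.$$
For $Y\subseteq\{2,\dots,n\}$ and $s\in[0,1]$, put $z(Y,s)=s\tau_1+\sum_{j\in Y}\tau_j$.

**Lemma 7** *Every minimizer of $g_{z(Y,s)}$ is $Y$ or $Y+1$. The former is the unique minimizer for $s=0$, and the latter for $s=1$.*

PROOF: Suppose $X\setminus\{1\}\ne Y$, and let $j\ge2$ be the largest index at which $X$ and $Y$ differ. In the marginal of $j$ at $X\setminus\{j\}$, the terms with indices above $j$ cancel. What remains is
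$$(\tfrac12-[j\in Y])a_{jj}+\sum_{i\in X,\,i<j}a_{ji}-sa_{1j}-\sum_{i\in Y,\,i<j}a_{ij}.$$
By (6.b), this is negative if $j\in Y$ and positive otherwise. So changing the membership of $j$ improves $X$. Finally, the marginal of $1$ at $Y$ is $(\frac12-s)a_{11}$. □

### 3.3 The lower bound for all other costs

**Theorem 8** *Let $\psi$ be a cost function that is not tame. For every $n$, there is an instance with $n$ elements and $c=\mathbf 1$ such that:*

(8.a) *all $2^n$ sets are critical, and the optimal plan has at least $2^{n-1}-1$ breakpoints;*

(8.b) *every deterministic algorithm that determines $F$ for all monotone submodular functions evaluates all $2^n-1$ nonempty sets on this instance;*

(8.c) *every randomized algorithm for the same task, with success probability at least $2/3$, makes at least $(2^n-1)/3$ evaluations in expectation on this instance.*

PROOF: For small $\delta>0$, set
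$$w(i)=-t_i,\qquad f(X)=\sum_{i\in X}\psi'(t_i)+\delta g(X).$$
All marginals of $f$ are positive. By (6.a), all inequalities $f(X+i)+f(X+j)\ge f(X)+f(X+i+j)$ with distinct $i,j\notin X$ hold strictly.

Consider the points $(\lambda,\theta)=(1,0)+\delta z$ with $z=z(Y,s)$. Taylor's formula gives, uniformly in $Y$ and $s$,
$$\delta^{-1}(f-y_{\lambda,\theta})=g_z+O(\delta). \tag{3}$$

Fix $\zeta>0$, independent of $\delta$, with $2\zeta<t_1$ and $2\zeta<t_{i+1}-t_i$ for all $i<n$. Every marginal of $i$ tends to $\psi'(t_i)$ as $\delta\to0$, and $\psi'$ is strictly increasing. Hence, for small $\delta$ and all the values of $\lambda$ above,
$$\text{the unique minimizer is }\varnothing\text{ for }\theta\le-\zeta,\text{ and }V\text{ for }\theta\ge\zeta. \tag{4}$$
The gap to the other sets in (4) is bounded below independently of $\theta$. In particular, these $\lambda$ are regular.

By (3) and Lemmas 3 and 7, every subset of $V$ is the unique minimizer at one of the chosen points. Moreover, $(\{1\},f(Y+1)-f(Y))$ is a block for every $Y$. These $2^{n-1}$ blocks are distinct by (6.c). Lemma 2 gives (8.a).

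Now fix a nonempty set $Z$ and a chosen point $(\lambda,\theta_0)$ at which $Z$ is the unique minimizer. Obtain $f_Z$ from $f$ by lowering the single value $f(Z)$ by $\eta>0$. For small $\eta$, the function $f_Z$ is still monotone and submodular. We claim that it has a different robustness function.

Let $e(\theta)\in[0,\eta]$ be the resulting decrease in $\min(f-y_{\lambda,\theta})$. By Lemma 1, the finite number $G(\lambda)$ changes by
$$\int\big(e(\theta)-\eta[L_\theta=Z]\big)\,d\theta. \tag{5}$$
We have $e=\eta$ near $\theta_0$. For small $\eta$, (4) gives $e(\theta)=0$ for $\theta\le-\zeta$, and also for $\theta\ge\zeta$ if $Z\ne V$. There are three cases.

- If $Z$ is none of the sets $L_\theta$, then (5) is positive.
- If $Z\ne V$ is one of these sets, then $L_\theta=Z$ on an interval longer than $2\zeta$, whereas $\int e\le2\zeta\eta$. So (5) is negative.
- If $Z=V$, the integrand is nonpositive and equals $-\eta$ on $(-t_1,-\zeta]$. Again (5) is negative.

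This proves the claim. A run that does not evaluate $Z$ is the same on $f$ and $f_Z$, which gives (8.b).

A randomized algorithm outputs the robustness function of $f$ with probability at least $2/3$ on $f$, and at most $1/3$ on $f_Z$. So on $f$ it evaluates $Z$ with probability at least $1/3$. Summing over $Z$ gives (8.c). □

**Corollary 9** *For a cost function $\psi$, polynomially many evaluations determine the robustness function of every monotone submodular system if and only if $\psi$ is tame.*

For $\psi(t)=t^2/2$, the example has a geometric meaning. Over the range of $\lambda$ used above, $p_\lambda$ is positive by (4). Optimality then says that $x=\lambda p_\lambda$ is a base minimizing $\langle x+\lambda w,\cdot\rangle$. Thus $x$ is the Euclidean projection of $-\lambda w$ onto $\mathbf B(f)$, and the projection of a line onto a base polytope can have $2^{n-1}-1$ breakpoints. By contrast, the projection curves of simplices and cubes studied in [13] have linearly many.

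## 4 Matroids and spanning trees

In this section $f$ is a matroid rank function. We can no longer perturb $f$, so the construction has to be carried by $w$ and $c$.

### 4.1 A lower bound for spanning trees

**A counter.** Let $A=\{a_1,\dots,a_k,b_2,\dots,b_k\}$. For $S\subseteq A$, write $x_i=[a_i\in S]$ and $\bar x_i=[b_i\in S]$. For $z\in\mathbb R$, define
$$E_z(S)=\sum_{i=1}^k8^ix_i\Big(\tfrac{4^i}2+\sum_{j>i}4^j(1-\bar x_j)-z\Big)+\sum_{i=2}^k8^i\bar x_i\Big(z-\tfrac{4^i}2-\sum_{j>i}4^jx_j\Big).$$
For $Y\subseteq\{2,\dots,k\}$, put $S_Y=\{a_j:j\in Y\}\cup\{b_j:2\le j\le k,\ j\notin Y\}$.

**Lemma 10** *Let $z=4s+\sum_{j\in Y}4^j$ with $s\in[0,1]$. Every minimizer of $E_z$ is $S_Y$ or $S_Y+a_1$. The former is unique for $s=0$, and the latter for $s=1$.*

PROOF: We use downward induction on $i\ge2$. Suppose a minimizer agrees with $S_Y$ at all indices above $i$. The expression in parentheses multiplying $8^ix_i$ is then
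$$(\tfrac12-[i\in Y])4^i-r,\qquad 0\le r<4^i/3.$$
Its absolute value exceeds $4^i/6$, and it is negative exactly when $i\in Y$. The expression multiplying $8^i\bar x_i$ is its negative.

The summands with smaller indices change the marginal of $a_i$ or $b_i$ by at most $4^i\sum_{1\le h<i}8^h<4^i8^i/7$. So they do not change its sign, and the minimizer agrees with $S_Y$ at $i$. Finally, the marginal of $a_1$ at $S_Y$ is $8(2-4s)$. □

Let $P$ be the set of pairs $\{a_i,b_j\}$ with $i\ne j$. Expanding the products gives
$$E_z(S)=\sum_{a\in S}e_a(z)+\sum_{\{a,b\}\in P,\ a,b\in S}e_{ab},$$
where each $e_a$ is affine and each $e_{ab}$ is a negative constant. This is a selection problem in the sense of Rhys [17], which we now represent by a graph.

**The graph.** Take a root, one vertex for each $a\in A$, and one vertex for each pair in $P$. We join vertices by *links*. A link is one edge or two parallel edges, as specified below. The links are grouped into *bundles*:

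- For $a\in A$, the bundle $Q_a$ consists of two links between the root and $a$.
- For $\{a,b\}\in P$, the bundle $Q_{ab}$ consists of a link from the pair vertex to $a$ and a link from it to $b$.

There are $(2k-1)+(k-1)^2=k^2$ bundles. Call an edge set *closed* if it is a union of bundles and contains $Q_a\cup Q_b$ whenever it contains $Q_{ab}$. Let $f$ be the graphic rank function.

**Lemma 11** *If $y_0$ is positive and sums to $\frac12$ on each link, then the minimizers of $f-y_0$ are exactly the closed sets. The rank of a closed set is its number of bundles.*

PROOF: Given $X$, choose one edge of $X$ from each bundle that it meets. These edges form a forest, since the pair vertices have degree at most one and the remaining edges form a star. Each bundle has $y_0$-value $1$, so $f(X)\ge y_0(X)$.

Equality holds exactly when $X$ is a union of bundles and the forest spans $X$. The forest spans a bundle $Q_{ab}\subseteq X$ exactly when it connects $a$ and $b$. This happens exactly when $X$ meets both $Q_a$ and $Q_b$. □

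**Theorem 12** *Let $\psi$ be a cost function that is not tame. For every $k$, there is a spanning tree instance on a multigraph with at most $4k^2$ edges that has at least $2^k$ critical sets. Its optimal plan has at least $2^{k-1}-1$ breakpoints. If $\psi'''=\gamma\psi''$ holds for no constant $\gamma$, one can take $c=\mathbf 1$.*

PROOF: Each link has a parameter $\xi\in(0,\infty)^2$, and its total $y_{\lambda,\theta}$-value is written $\lambda\Gamma(\theta;\xi)$.

- For the first assertion, a link is one edge with coefficient $\xi_1$ and weight $-\xi_2$. Then $\Gamma=\xi_1\psi'(\theta+\xi_2)$.
- For $c=\mathbf 1$, a link is two edges with weights $-\xi_1$ and $-\xi_2$. Then $\Gamma=\psi'(\theta+\xi_1)+\psi'(\theta+\xi_2)$.

Consider $J(\xi)=(\Gamma(0;\xi),\partial_\theta\Gamma(0;\xi))$. Its Jacobian determinants in the two cases are
$$\xi_1\big(\psi'\psi'''-(\psi'')^2\big)(\xi_2)\qquad\text{and}\qquad\psi''(\xi_1)\psi'''(\xi_2)-\psi''(\xi_2)\psi'''(\xi_1).$$
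Under the respective hypothesis, the determinant is nonzero at some $\xi^0$.

For a bundle $Q$, write the corresponding term of $E_z$ as $e_Q(z)=\alpha_Q+d_Qz$. Give one link of $Q$ the parameter $\xi^0$. By the inverse function theorem, for small $\delta$ we can give the other a parameter $\xi^Q=\xi^0+O(\delta)$ with
$$J(\xi^Q)=J(\xi^0)-(\delta^2\alpha_Q,\ \delta d_Q).$$
The second $\theta$-derivative of $\Gamma(\theta;\xi^Q)-\Gamma(\theta;\xi^0)$ is $O(\delta)$ near $0$. Take $\theta=\delta z$ and $\lambda=1/(2\Gamma(\theta;\xi^0))$. Uniformly for bounded $z$, we obtain
$$1-y_{\lambda,\theta}(Q)=\lambda\delta^2\big(e_Q(z)+O(\delta)\big). \tag{6}$$

As $\delta\to0$, the vector $y_{\lambda,\theta}$ tends to a vector $y_0$ as in Lemma 11. So for small $\delta$, every minimizer of $f-y_{\lambda,\theta}$ is closed. For closed $X$, (6) gives
$$\frac{(f-y_{\lambda,\theta})(X)}{\lambda\delta^2}=\sum_{Q\subseteq X}e_Q(z)+O(\delta).$$
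Since $e_{ab}<0$, a closed set minimizing the limit contains every permitted $Q_{ab}$. These minimizers therefore correspond bijectively to those of $E_z$.

The values of $\lambda$ in question are regular. Indeed, $V$ minimizes $f-y_0$, and $y_{\lambda,1}>y_0$ in every coordinate for small $\delta$.

Lemmas 3 and 10 now give two critical sets for each $Y$, together with a block whose set is
$$Q_{a_1}\cup\bigcup_{2\le j\le k,\ j\notin Y}Q_{a_1b_j}.$$
These blocks are distinct, and Lemma 2 applies. □

### 4.2 Upper bounds for matroids

The extra hypothesis for $c=\mathbf 1$ cannot be dropped.

**Proposition 13** *If $\psi'''=\gamma\psi''$ for a constant $\gamma$, every matroid instance with $c=\mathbf 1$ has at most $\ell n(n+1)+1$ critical sets.*

PROOF: Here $\psi'(t)$ is $A+Bt$ or $A+Be^{\gamma t}$ for constants $A,B$. Put $h(v)=-Bw(v)$ or $h(v)=Be^{-\gamma w(v)}$, respectively. On $L_\theta$, we have $y_{\lambda,\theta}=\alpha\mathbf 1+\alpha'h$ with $\alpha'>0$.

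Suppose that two critical sets $X,X'$ arise from the same interval $(w_i,w_{i+1}]$ and have the same rank and size. Their optimality gives $h(X)\ge h(X')$ and $h(X')\ge h(X)$. So each is a minimizer at the other's parameters, and minimality gives $X=X'$. Each interval therefore contributes at most $n(n+1)$ nonempty sets. □

**Corollary 14** *For a cost function $\psi$, the number of critical sets of matroid instances is polynomially bounded if and only if $\psi$ is tame. For $c=\mathbf 1$, it is polynomially bounded if and only if $\psi'''=\gamma\psi''$ for some constant $\gamma$.*

Finally we show that the square root in the bound $2^{\Omega(\sqrt n)}$ is necessary for polynomial costs. A *lattice* is a nonempty family of subsets of $V$ closed under union and intersection. The next lemma follows the ring family argument of Goemans, Gupta and Jaillet [12].

**Lemma 15** *Let $h\ge0$ be submodular on a lattice. If $h\le\varepsilon$ on a nonempty subfamily $\mathcal X$, then $h\le n^2\varepsilon$ on the lattice generated by $\mathcal X$.*

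PROOF: Both $h(Z\cup Z')$ and $h(Z\cap Z')$ are at most $h(Z)+h(Z')$. Every generated set is a union of at most $n$ sets, each an intersection of at most $n$ members of $\mathcal X$. □

We also use the fact that $H$ affine functions on $\mathbb R^d$ have at most $(2H+1)^d$ sign vectors [6]. The following counting lemma is proved in Appendix A.

**Lemma 16** *Let $\mathcal L$ be a lattice. As $y$ ranges over a subspace of $\mathbb R^V$ of fixed dimension, the minimal maximizer of $y$ over $\mathcal L$ takes at most $2^{O(\sqrt{n\log n})}$ values.*

**Theorem 17** *Let $\psi$ be a fixed polynomial cost function. Every matroid instance with $n$ elements has at most $2^{O(\sqrt{n\log n})}$ critical sets, and polynomially many rank evaluations determine $F$.*

PROOF: Let $d=\deg\psi$, and fix one of the $\ell$ intervals $(w_i,w_{i+1}]$. The vectors $y=y_{\lambda,\theta}$ for this interval lie in a subspace $W$ of dimension at most $d$. It is spanned by the vectors with coordinates $[v\in L_\theta]\,c(v)w(v)^j$, for $0\le j<d$.

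Put $M=3n^3$. Classify the vectors $y$ by the signs of $My(v)-j$, for $v\in V$ and integers $0\le j\le M$. There are $n^{O(d)}$ classes. Fix one, choose $y_0$ in it, and put
$$h=f-y_0-\min(f-y_0).$$
Let $y$ be in the same class. Elements with $y(v)>1$ belong to all minimizers of both $f-y$ and $f-y_0$. On the other elements, $|y(v)-y_0(v)|\le1/M$. Hence every minimizer $X$ of $f-y$ has $h(X)\le n/M$.

Let $\mathcal L$ be the lattice generated by the sets with $h\le n/M$. By Lemma 15, $h\le\frac13$ on $\mathcal L$. For $Z,Z'\in\mathcal L$, the integer
$$f(Z)+f(Z')-f(Z\cup Z')-f(Z\cap Z')$$
therefore lies in $[0,\frac23]$, so it vanishes. Thus $f$ is modular on $\mathcal L$, and equals a constant plus a vector $b$ there. The critical set for $y$ is the minimal maximizer of $y-b$ over $\mathcal L$. Apply Lemma 16 to $W+\mathbb Rb$, and sum over the classes and intervals. This proves the first assertion.

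By Birkhoff's representation (see [11]), $\mathcal L$ is determined by knowing, for all $u,v$, whether some generator contains $u$, whether some generator avoids $v$, and whether some generator does both. These questions take $O(n^2)$ minimizations of minors of $h$. The values on one maximal chain then give $f$ on all of $\mathcal L$. Together with the values $f(L_\theta)$, this determines $\Delta$, and hence $F$. □

So for polynomial costs, the evaluation bound of Theorem 8 cannot be attained by algorithms promised a matroid, although the optimal plan of a matroid may have superpolynomially many breakpoints.

## Appendix A. Proof of Lemma 16

Assume $n\ge2$, and denote the minimal maximizer by $Z(y)$. Put $s=\lceil\sqrt{n/\log n}\,\rceil$ and $M=2n^3$. Classify the vectors $y$ of the subspace by the signs of
$$i\,y(K)-j\,y(K'),\qquad |K|,|K'|\le s,\quad i,j\in\{-M,\dots,M\}.$$
There are $n^{O(s)}$ classes, each closed under positive scaling.

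Let $\mathcal X$ be any nonempty family of sets $Z(y)$ from one class, and put $U=\bigcup\mathcal X\setminus\bigcap\mathcal X$. We prove $|\mathcal X|\le2^{|U|/s}$ by induction on $|\mathcal X|$. This gives the required total, $n^{O(s)}2^{n/s}$.

Let $|\mathcal X|\ge2$. Partition $U$ into *atoms*, where two elements share an atom if they belong to the same members of $\mathcal X$. If some atom has more than $s$ elements, split $\mathcal X$ into the members that contain it and those that do not. In each part, $U$ loses this atom. Induction gives $|\mathcal X|\le2\cdot2^{(|U|-s)/s}$, as required.

It remains to rule out the case in which every atom has at most $s$ elements. The recorded signs then show that one atom $K^*$ maximizes $|y(K)|$ over the atoms throughout the class. If $y(K^*)=0$, all members of $\mathcal X$ have the same value under every vector of the class. Minimality would force $|\mathcal X|=1$.

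So we may scale each vector to have $|y(K^*)|=1$. The signs of $My(K)-jy(K^*)$ show that any two scaled vectors differ by at most $1/M$ on each atom. Fix a scaled $y$ with $Z(y)\in\mathcal X$, and put $h(Z)=y(Z(y))-y(Z)$. This function is modular and nonnegative on $\mathcal L$. Each member of $\mathcal X$ maximizes some scaled vector of the class, so $h\le n/M$ on $\mathcal X$. By Lemma 15, $h\le\frac12$ on the lattice generated by $\mathcal X$.

Let $Z_1$ be the intersection of the members that contain $K^*$, and let $Z_0$ be the union of the other members. Then $Z_1\setminus Z_0=K^*$, and so
$$1=|y(K^*)|=|h(Z_1)-h(Z_1\cap Z_0)|\le\tfrac12,$$
a contradiction. □
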